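\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Tri}{\mathbf{\Delta}}
\newcommand{\lm}{\lambda_{\max}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{Extremal growth of Saaty's inconsistency index under intensification of preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

{\small\noindent
An axiom of Brunelli and Fedrizzi requires that an inconsistency index does not decrease when all the entries of a pairwise comparison matrix are raised to a power $b>1$. We ask by how much Saaty's index $CI$ can increase. For every matrix of order $n$ with $CI=c>0$, we prove that the new value is at least $\cosh(b\arcosh(1+c))-1$, with equality exactly for rescaled regular tournaments. Our main result concerns the opposite extreme. Once $(n-1)c$ exceeds a constant depending only on $b$, the largest new value is attained by a single cyclic triad among otherwise indifferent alternatives, and this maximizer is unique up to relabelling and rescaling. Under this condition, and for odd $n$, we obtain the whole range of the intensified index in closed form. The constant is not made explicit, but we show that the condition cannot be dropped for any $n\geq 5$.}

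\section{Introduction}

In the Analytic Hierarchy Process \citep{Saaty1977}, verbal judgments are converted into numbers and collected in a matrix $\A=(a_{ij})$. They are then accepted or rejected on the basis of the Consistency Index $CI(\A)$, an affine function of the Perron eigenvalue $\lm(\A)$. The conversion is partly a matter of convention. For instance, the square root and quadratic scales discussed by \citet{HarkerVargas1987} replace $\A$ by $\A(b)=(a_{ij}^b)$ with $b=1/2$ and $b=2$. The effect of this transformation on the ranking of the alternatives has been studied repeatedly \citep{GenestEtAl1993,BozokiCsato2026,CalvoMazurek2026}.

Its effect on inconsistency is the subject of the third axiom (A3) of \citet{BrunelliFedrizzi2015}: an index $I$ should satisfy $I(\A(b))\geq I(\A)$ for all $b>1$. They proved that $CI$ does, and other indices were later tested by \citet{Brunelli2017}. For the Geometric Consistency Index they found the exact law $GCI(\A(b))=b^2\,GCI(\A)$. Their result on Saaty's index is only qualitative, and this suggests the following question, which does not seem to have been considered.
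\begin{quote}
\emph{Given the order of $\A$ and the value of $CI(\A)$, which values can $CI(\A(b))$ take, and which preferences produce the extreme ones?}
\end{quote}

The general theory of positive matrices gives, for a pairwise comparison matrix of order $n$,
\begin{equation}\label{eq:known}
n\left(\frac{\lm(\A)}{n}\right)^{b}\;\leq\;\lm(\A(b))\;\leq\;\lm(\A)^b .
\end{equation}
The first inequality comes from the log-convexity theorem of \citet{Kingman1961}, which is also the tool used by Brunelli and Fedrizzi. For the second, see \citet{KarlinOst1985} and \citet{ElsnerEtAl1988}. Recent work in this line extends such inequalities to wider classes of operators \citep{BogdanovicPeperko2024}, whereas here we need the extremal cases within the class of reciprocal matrices.

In this paper we replace both sides of (\ref{eq:known}). Theorem \ref{th:lower} gives a lower bound which holds for all matrices and is attained for every odd $n$. Theorem \ref{th:upper}, our main result, identifies the maximizer. It applies, in particular, whenever $\lm(\A)-n$ exceeds a non-explicit constant depending only on $b$. In that range, inconsistency grows fastest when it is concentrated on three alternatives, and, for odd $n$, slowest when it is spread evenly over all comparisons.

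The lower bound has close relatives in statistical physics, where $b\mapsto\lm(\A(b))$ is essentially the cumulant generating function of the entropy production of a Markov jump process. Its consequence $CI(\A(b))\geq b^2CI(\A)$ can also be extracted from the parabolic bound of \citet{GingrichEtAl2016}, and the uncertainty relation of \citet{VoEtAl2022} is a differential counterpart of Theorem \ref{th:lower}. Our proof is direct and gives the cases of equality. We know of no counterpart of Theorem \ref{th:upper}.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:families} describes three families of matrices. The bounds are presented in Section \ref{sec:bounds} and their consequences in Section \ref{sec:range}. Section \ref{sec:discussion} discusses what remains open. The longer proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{pairwise comparison matrix} of order $n\geq3$ is a positive matrix $\A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$ for all $i,j$. We call $\mathcal{A}_n$ the set of these matrices. A matrix is \emph{consistent} if $a_{ik}=a_{ij}a_{jk}$ for all $i,j,k$.

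\begin{definition}[Consistency Index \citep{Saaty1977}]
For $\A\in\mathcal{A}_n$,
\[
CI(\A)=\frac{\lm(\A)-n}{n-1}.
\]
\end{definition}

This index is continuous and nonnegative, and it vanishes exactly on the consistent matrices.

We say that $\A$ is \emph{equivalent} to $\mathbf{P}\mathbf{D}^{-1}\A\mathbf{D}\mathbf{P}^{\mathrm T}$, where $\mathbf{P}$ is a permutation matrix (a relabelling) and $\mathbf{D}$ is a positive diagonal matrix (a rescaling). Equivalent matrices have the same value of $CI(\A(b))$ for every $b$. By placing the right Perron vector on the diagonal of $\mathbf{D}$, one can always make all the row sums equal to $\lm(\A)$.

Two functions will appear throughout:
\[
\psi(x)=e^{x}+e^{-x}-2\quad(x\in\mathbb{R}),\qquad T_b(s)=\cosh(b\arcosh s)\quad(s\geq1).
\]
For integer $b$, the second is a Chebyshev polynomial. Let $b>1$. Since $r\coth r$ and $r\tanh r$ are strictly increasing for $r>0$, logarithmic differentiation shows that the same is true of
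\[
T_b'(\cosh r)=\frac{b\sinh br}{\sinh r}\qquad\text{and}\qquad\frac{T_b(\cosh r)}{\cosh r}=\frac{\cosh br}{\cosh r}.
\]
Hence $T_b$ is strictly convex, $T_b'(1)=b^2$, and $T_b(s)/s$ is strictly increasing.

\section{Three patterns of inconsistency}\label{sec:families}

In the first pattern all the comparisons contribute equally to the inconsistency.

\begin{definition}[Regular tournament]
A matrix $\A\in\mathcal{A}_n$ is a regular tournament matrix if, for some $r>0$, each row has $(n-1)/2$ entries equal to $e^{r}$ and $(n-1)/2$ entries equal to $e^{-r}$.
\end{definition}

Such matrices exist exactly when $n$ is odd. One example is obtained by setting $a_{ij}=e^r$ for $j-i\equiv1,\dots,(n-1)/2 \pmod n$. They attain the bound of \citet{AupetitGenest1993} for $\lm$ on a bounded scale. Since their row sums are constant,
\begin{equation}\label{eq:regular}
CI(\A(b))=\cosh(br)-1 .
\end{equation}

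In the second pattern three alternatives form a cycle, and all the other comparisons express indifference.

\begin{definition}[Cyclic triad]
For $t\geq0$, the matrix $\Tri_n(t)\in\mathcal{A}_n$ has entries $e^t$ in positions $(1,2),(2,3),(3,1)$, entries $e^{-t}$ in the transposed positions, and ones elsewhere.
\end{definition}

Intensification turns $\Tri_n(t)$ into $\Tri_n(bt)$. To find the Perron eigenvalue, put $\kappa(\lambda)=(n-3)/(\lambda-n+3)$, and let $\lambda=n+d$, with $d\geq0$, be the unique solution of
\begin{equation}\label{eq:triad}
\psi(t)=\frac{\lambda d}{d+3}=\lambda-3-3\kappa(\lambda).
\end{equation}
The positive vector $(1,1,1,q,\dots,q)$ with $q=3/(d+3)$ is both a left and a right eigenvector of $\Tri_n(t)$ for $\lambda$. Thus $\lambda=\lm(\Tri_n(t))$, and (\ref{eq:triad}) shows that $\lambda>e^t$.

The third pattern is, up to equivalence, the one in the fourth axiom of \citet{BrunelliFedrizzi2015}: a consistent matrix in which one comparison has been altered.

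\begin{definition}[Single error]
For $t\geq0$, the matrix $\mathbf{S}_n(t)\in\mathcal{A}_n$ has $e^t$ in position $(1,2)$, $e^{-t}$ in position $(2,1)$, and ones elsewhere.
\end{definition}

This matrix has rank at most three. Its principal minors of order two vanish, and those of order three add up to $(n-2)\psi(t)$. Its Perron eigenvalue $\lambda=n+d$ therefore satisfies the known equation \citep[see][]{Farkas2007}
\begin{equation}\label{eq:single}
\psi(t)=\frac{\lambda^2d}{n-2}.
\end{equation}

\section{Bounds on the intensified index}\label{sec:bounds}

\subsection{The slowest growth}

\begin{theorem}\label{th:lower}
Let $\A\in\mathcal{A}_n$, $c=CI(\A)$ and $b>1$. Then
\begin{equation}\label{eq:lower}
CI(\A(b))\;\geq\;L(b,c):=T_b(1+c)-1\;\geq\;b^2c .
\end{equation}
If $c>0$, then $CI(\A(b))=L(b,c)$ if and only if $\A$ is equivalent to a regular tournament matrix.
\end{theorem}

\begin{proof}
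Put $\lambda=\lm(\A)$ and $\mu=\lm(\A(b))$. Let $\mathbf{v}$ and $\mathbf{w}$ be left and right Perron vectors of $\A$ with $\sum_i v_iw_i=1$, and put $u_i=\sqrt{v_iw_i}$. After rescaling by $\mathbf{D}=\operatorname{diag}(\sqrt{w_i/v_i})$, we have
\[
\A\mathbf{u}=\A^{\mathrm T}\mathbf{u}=\lambda\mathbf{u},\qquad\sum_iu_i^2=1 .
\]
Let $\mathbf{h}$ be a right Perron vector of $\A(b)$. Define $g_i=b^{-1}\ln(h_i/u_i)$ and $y_{ij}=\ln a_{ij}+g_j-g_i$, so that $y_{ji}=-y_{ij}$. Then
\begin{equation}\label{eq:atb}
\sum_{i,j}u_iu_j\cosh(by_{ij})=\sum_{i,j}u_iu_je^{by_{ij}}=\sum_iu_i^2\sum_j a_{ij}^b\frac{h_j}{h_i}=\mu .
\end{equation}
Moreover, as in \citet{FriedlandKarlin1975},
\begin{equation}\label{eq:atone}
\sum_{i,j}u_iu_j\cosh y_{ij}=\sum_{i,j}u_iu_ja_{ij}e^{g_j-g_i}\geq\sum_{i,j}u_iu_ja_{ij}(1+g_j-g_i)=\lambda ,
\end{equation}
with equality only if all the $g_i$ are equal. In both formulas the diagonal terms add up to one. Put
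\[
m=\sum_{i\neq j}u_iu_j=\Big(\sum_iu_i\Big)^2-1\leq n-1,\qquad s=\frac1m\sum_{i\neq j}u_iu_j\cosh y_{ij}.
\]
By (\ref{eq:atone}) we have $ms\geq\lambda-1=(n-1)(1+c)$, and so $s\geq1+c$. From (\ref{eq:atb}), Jensen's inequality and the monotonicity of $T_b(s)/s$, we obtain
\[
\mu-1\;\geq\;m\,T_b(s)\;=\;ms\,\frac{T_b(s)}{s}\;\geq\;(n-1)\,T_b(1+c).
\]
This is the first inequality in (\ref{eq:lower}). The second follows from convexity and $T_b'(1)=b^2$.

Suppose that $c>0$ and that equality holds in the first inequality. Then $ms=\lambda-1$ and $s=1+c$. The former gives $y_{ij}=\ln a_{ij}$, and the two together give $m=n-1$, so that $\mathbf{u}$ is constant. Equality in Jensen's inequality gives $|y_{ij}|=\arcosh(1+c)>0$ for all $i\neq j$. Finally, $\A\mathbf{u}=\A^{\mathrm T}\mathbf{u}$ now reads $\sum_j\sinh y_{ij}=0$, so each row has as many entries above one as below one. The converse is (\ref{eq:regular}).
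\end{proof}

For even $n$ and $c>0$ the bound is not attained, but it is asymptotically exact. Set $a_{ij}=e^r$ for $j-i\equiv1,\dots,n/2-1$ and $a_{ij}=1$ for $j-i\equiv n/2 \pmod n$, and choose $r$ so that $CI(\A)=c$. With $\theta=(n-2)/(n-1)$, the constant row sums give
\[
CI(\A(b))=\theta(\cosh br-1)=\theta L(b,c/\theta),
\]
which is $L(b,c)+O(1/n)$ for fixed $b$ and $c$.

\begin{example}
For the quadratic scale, (\ref{eq:lower}) becomes $CI(\A(2))\geq4c+2c^2$. If $CI(\A)=0.1$, then $CI(\A(2))\geq0.42$ whatever the order of $\A$. The lower bound provided by (\ref{eq:known}) is less than $0.21$.
\end{example}

\subsection{The fastest growth}

The next theorem is proved in the appendix. Its threshold $t_0$ does not depend on the order of the matrix.

\begin{theorem}\label{th:upper}
For every $b>1$ and $\varepsilon>0$ there is $t_0>0$ with the following property. Let $n\geq3$ and $t\geq t_0$ satisfy $e^{bt}\geq(1+\varepsilon)n$. Then, for all $\A\in\mathcal{A}_n$,
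\begin{equation}\label{eq:upper}
CI(\A)\leq CI(\Tri_n(t))\quad\Longrightarrow\quad CI(\A(b))\leq CI(\Tri_n(bt)).
\end{equation}
Among the matrices satisfying the inequality on the left, equality on the right holds exactly for those equivalent to $\Tri_n(t)$.
\end{theorem}

The bound can be written in terms of $c=CI(\Tri_n(t))$. Equation (\ref{eq:triad}) is the quadratic equation $(\lambda-n)(\lambda-\psi(t))=3\psi(t)$, and therefore $CI(\Tri_n(bt))$ equals
\begin{equation}\label{eq:U}
U_n(b,c):=\frac{Z-n+\sqrt{(Z-n)^2+12Z}}{2(n-1)},
\end{equation}
where
\[
Z=2\,T_b\!\left(1+\frac{d(n+d)}{2(d+3)}\right)-2,\qquad d=(n-1)c .
\]

Some restriction is needed in Theorem \ref{th:upper}, because close to consistency a single error grows faster than a cyclic triad.

\begin{proposition}\label{prop:single}
Fix $n\geq5$ and $b>1$. If $c=CI(\mathbf{S}_n(t))$ is positive and sufficiently small, then $CI(\mathbf{S}_n(bt))>U_n(b,c)$.
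\end{proposition}

\section{On the range of the intensified index}\label{sec:range}

Together, the two theorems answer our question for odd $n$, except for values of $CI(\A)$ in an interval of length $O(1/n)$.

\begin{corollary}\label{cor:range}
For every $b>1$ there is $d_0>0$ such that the following holds for all $n\geq3$ and $c\geq d_0/(n-1)$. The set
\[
\{\,CI(\A(b)) \mid \A\in\mathcal{A}_n,\ CI(\A)=c\,\}
\]
is an interval with maximum $U_n(b,c)$. If $n$ is odd, this interval is $[\,L(b,c),\,U_n(b,c)\,]$.
\end{corollary}

\begin{proof}
Let $CI(\Tri_n(t))=c$, $d=(n-1)c$ and $\lambda=n+d$. If $d\geq3$, then (\ref{eq:triad}) gives $e^t\geq\psi(t)\geq\lambda/2$. Hence, when $d$ is large in terms of $b$, so is $t$, and $e^{bt}\geq2\lambda\geq2n$. Theorem \ref{th:upper} with $\varepsilon=1$ gives the maximum. For odd $n$, Theorem \ref{th:lower} gives the minimum.

It remains to show that the set is connected. For $n=3$ it is a point, since $U_3(b,c)=L(b,c)$. For $n\geq4$ the inconsistent matrices form a connected set: in logarithmic coordinates, it is the complement of a subspace of codimension $\binom{n-1}{2}\geq3$. For each of them, Theorem \ref{th:lower} shows that $s\mapsto CI(\A(s))$ increases strictly from $0$ to $\infty$ on $s\geq0$. Thus there is a unique $s_{\A}>0$ with $CI(\A(s_{\A}))=c$, and it depends continuously on $\A$. The level set $\{CI=c\}$ is the image of the map $\A\mapsto\A(s_{\A})$, so it is connected too.
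\end{proof}

For fixed $b>1$ and $c>0$, the bound $L(b,c)$ does not depend on $n$, whereas $U_n(b,c)\sim(1+c)^bn^{b-1}$ as $n\to\infty$. One may therefore ask how consistent a matrix must be in order to be certainly acceptable after a change of scale.

\begin{corollary}\label{cor:safe}
Fix $b>1$ and $c>0$. Let $c_n^*$ be the largest number such that $CI(\A)\leq c_n^*$ implies $CI(\A(b))\leq c$ for all $\A\in\mathcal{A}_n$. For all sufficiently large $n$ it is the solution of $U_n(b,c_n^*)=c$, and
\[
c_n^*\sim3\,(1+c)^{1/b}\,n^{1/b-2}\qquad(n\to\infty).
\]
\end{corollary}

\begin{proof}
Choose $t$ with $CI(\Tri_n(bt))=c$. By (\ref{eq:triad}), $e^{bt}\sim\psi(bt)\sim(1+c)n$. For large $n$, Theorem \ref{th:upper} applies with $\varepsilon=c/2$ and gives $c_n^*\geq CI(\Tri_n(t))$. The matrices $\Tri_n(t')$ with $t'>t$ show that equality holds. Finally, $\psi(t)\sim((1+c)n)^{1/b}=o(n)$, so the Perron eigenvalue $\lambda$ of $\Tri_n(t)$ satisfies $\lambda-n=3\psi(t)/(\lambda-\psi(t))\sim3\psi(t)/n$.
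\end{proof}

\begin{example}
Table \ref{tab:example} compares the three patterns for $CI(\A)=0.1$ and $b=2$, using (\ref{eq:regular}), (\ref{eq:triad}) and (\ref{eq:single}). The first row is the exact minimum. We do not claim that the last row is the maximum for $n=5$ or $n=9$, since $d_0$ is not explicit.
\end{example}

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|ccc}
 & $n=3$ & $n=5$ & $n=9$\\ \hline
Regular tournament & 0.420 & 0.420 & 0.420\\
Single error & 0.420 & 0.480 & 0.686\\
Cyclic triad & 0.420 & 0.529 & 1.016
\end{tabular}
\caption{Values of $CI(\A(2))$ for matrices with $CI(\A)=0.1$}
\label{tab:example}
\end{table}

\section{Discussion and Future Research}\label{sec:discussion}

\citet{KoczkodajSzwarc2014} pointed out that one arbitrarily large error passes Saaty's test when there are enough alternatives. Our results show how much the weight of a local contradiction also depends on the scale. Fix $b>1$. By Corollary \ref{cor:safe}, for large $n$ a cyclic triad can have an arbitrarily small index before intensification and an arbitrarily large one after it. The index of a regular tournament, instead, changes by a rule which does not involve $n$. Thus even an exponent close to one can reverse, by any prescribed margin, the verdict on which of two large matrices is more inconsistent. For $GCI$, no such reversal is possible.

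Three questions remain. First, the proof of Theorem \ref{th:upper} is by contradiction and gives no numerical value of $d_0$, which would be needed for applications to small matrices. Second, we have not determined the maximum outside the range of Theorem \ref{th:upper}, and Proposition \ref{prop:single} shows that other patterns matter there. Third, for even $n$ and fixed $b$ and $c$, we know the minimum only up to an error $O(1/n)$.

\subsection{Conclusions}

Saaty's index satisfies A3 in the stronger form $1+CI(\A(b))\geq T_b(1+CI(\A))$, which cannot be improved for any odd order. When $\lm(\A)-n$ is large enough in terms of $b$, the greatest increase is that of a single cyclic triad. In this range, and for odd orders, the possible values of $CI(\A(b))$ are exactly those between these two extremes.

\appendix
\section*{Appendix}

We begin with two lemmas.

\begin{lemma}\label{lem:psi}
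Let $b>1$. Then
\begin{description}
\item[(a)] $\psi(bx)\leq b^2e^{(b-1)|x|}\psi(x)$ for all $x$;
\item[(b)] $\psi(bt)-\psi(b\tau)\geq e^{(b-1)\tau}\,(\psi(t)-\psi(\tau))$ for $0\leq\tau\leq t$;
\item[(c)] $\psi(x+y)\leq4\psi(x)+4y^2$ for all $x$ and all $|y|\leq1$.
\end{description}
\end{lemma}

\begin{proof}
For (a), use $\psi(x)=e^{|x|}(1-e^{-|x|})^2$ and $1-e^{-b|x|}\leq b(1-e^{-|x|})$. For (b), integrate $b\sinh bs\geq e^{(b-1)s}\sinh s$ over $[\tau,t]$. For (c), use $\psi(y)\leq2y^2\leq2$ and the identity
\[
\psi(x+y)+\psi(x-y)=2\psi(x)+2\psi(y)+\psi(x)\psi(y).\qedhere
\]
\end{proof}

The second lemma is a weighted version of a formula of \citet{Saaty1977}, which is the case where $V$ contains all the alternatives and $u_i=1$.

\begin{lemma}\label{lem:weights}
Let all the row sums of $\A\in\mathcal{A}_n$ be $\lambda=n+d$, with $d>0$. Let $V$ be a set of $k\geq1$ alternatives. Choose $u_i\in(0,1]$ for $i\in V$, put $W=\sum_{i\in V}u_i$, and set $u_i=W/(d+k)$ for $i\notin V$. Then
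\begin{equation}\label{eq:identity}
\sum_{i<j}u_iu_j\,\psi\Big(\ln\frac{a_{ij}u_i}{u_j}\Big)=\lambda\Big(\sum_{i\in V}u_i^2-\frac{W^2}{d+k}\Big).
\end{equation}
Consequently, if $F$ is any set of ordered pairs $(i,j)$ with $a_{ij}>1$, then
\begin{equation}\label{eq:budget}
\sum_{(i,j)\in F}(a_{ij}u_i^2-2u_i)\leq\lambda\Big(\sum_{i\in V}u_i^2-\frac{W^2}{d+k}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The term of $\{i,j\}$ in (\ref{eq:identity}) is $a_{ij}u_i^2+a_{ji}u_j^2-2u_iu_j$. Hence the left-hand side equals $\lambda\sum_iu_i^2-(\sum_iu_i)^2$. With $q=W/(d+k)$ we have $\sum_iu_i=q\lambda$, so this expression is $\lambda\sum_{i\in V}u_i^2-\lambda q^2(d+k)$. This proves (\ref{eq:identity}). For (\ref{eq:budget}), note that all the terms of (\ref{eq:identity}) are nonnegative, that $u_j\leq1$ for all $j$, and that $F$ contains at most one of $(i,j)$ and $(j,i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
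It is enough to consider matrices with $CI(\A)=CI(\Tri_n(t))$. Indeed, consistent matrices are trivial, and if $0<CI(\A)<CI(\Tri_n(t))$, then Theorem \ref{th:lower} and continuity give $s>1$ with $CI(\A(s))=CI(\Tri_n(t))$ and $CI(\A(b))<CI(\A(sb))$. Every matrix of order three is equivalent to a cyclic triad, so we also assume $n\geq4$. Matrices equivalent to $\Tri_n(t)$ clearly give equality.

Suppose that the theorem fails for some $b$ and $\varepsilon$. Then there is a sequence of triples $(n,t,\A)$, with $t\to\infty$ and $e^{bt}\geq(1+\varepsilon)n$, such that $\A$ is not equivalent to $\Tri_n(t)$ and
\[
\lambda:=\lm(\A)=\lm(\Tri_n(t)),\qquad\mu:=\lm(\A(b))\;\geq\;\Lambda:=\lm(\Tri_n(bt)).
\]
Put $d=\lambda-n$ and $z=\psi(t)$. By (\ref{eq:triad}),
\begin{equation}\label{eq:setup}
z=\frac{\lambda d}{d+3}\sim e^t,\qquad\Lambda\geq e^{bt}\geq\max\{z^b,(1+\varepsilon)n\}.
\end{equation}
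We rescale $\A$ so that all its row sums are $\lambda$, and we write $x_{ij}=\ln a_{ij}$. Let $\mathbf{h}$ be the right Perron vector of $\A(b)$ whose largest component is $h_{i_0}=1$.

Passing to a subsequence, we may assume that either $d$ is bounded (Case I) or $d\to\infty$ (Case II). All statements below concern sufficiently late terms of the sequence. All the $o(\cdot)$ and $O(\cdot)$ estimates are uniform in the indices of the alternatives.

We shall first find a triad in $\A$ which is almost as strong as that of $\Tri_n(t)$. Next we bound the rest of $\A$ by the deficit of this triad. Finally we show that, after intensification, the rest cannot make up for the deficit.

\medskip\noindent\textbf{Step 1: a dominant triad.}
We prove that, after relabelling,
\begin{equation}\label{eq:tau}
\tau:=\frac{x_{12}+x_{23}+x_{31}}{3}\geq t-o(1).
\end{equation}
In both cases we follow a path from $i_0$ until it closes, a device familiar from \citet{Brualdi1982}.

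\smallskip\noindent\emph{Case I.}
By (\ref{eq:identity}) with all weights equal to one, and by (\ref{eq:setup}), we have $\sum_{i<j}\psi(x_{ij})=nd=O(z)$. Define
\[
F=\{(i,j)\mid a_{ij}>\ln z\},\qquad r_i=\sum_{j:(i,j)\in F}\frac{a_{ij}}{z}.
\]
Since $\psi(\ln a)\geq a/4$ for $a\geq2$, we get $|F|=o(z)$ and $\sum_ir_i=O(1)$. Also, only $O(z)$ entries satisfy $a_{ij}^b>1+\varepsilon/2$. For those among them which are not in $F$, the sum of the $a_{ij}^b$ is $O(z(\ln z)^b)=o(z^b)$.

Put $H=z^{-b}\sum_jh_j$. As $\mu\geq z^b$, the eigenvalue equation gives
\[
h_i\leq\sum_{j:(i,j)\in F}\Big(\frac{a_{ij}}{z}\Big)^bh_j+\Big(1+\frac\varepsilon2\Big)H+o(1).
\]
Summing over $i$, dividing by $z^b$ and using $n/z^b\leq(1+o(1))/(1+\varepsilon)$, we find
\[
H\leq\Big(\frac{1+\varepsilon/2}{1+\varepsilon}+o(1)\Big)H+o(1).
\]
Hence $H=o(1)$, and
\begin{equation}\label{eq:hF}
h_i\leq\sum_{j:(i,j)\in F}\Big(\frac{a_{ij}}{z}\Big)^bh_j+o(1)\qquad\text{for all }i .
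\end{equation}

We now define $i_1,\dots,i_4$. If $h_{i_l}$ is bounded away from zero, then by (\ref{eq:hF}) there is some $j$ with $(i_l,j)\in F$. Let $i_{l+1}$ be such a $j$ with the largest $h_j$. Then $h_{i_l}\leq r_{i_l}^bh_{i_{l+1}}+o(1)$, so $h_{i_{l+1}}$ is bounded away from zero as well. Chaining these inequalities gives $r_{i_0}\cdots r_{i_{k-1}}\geq1-o(1)$. By the inequality between arithmetic and geometric means,
\begin{equation}\label{eq:rlower}
r_{i_0}+\dots+r_{i_{k-1}}\geq k-o(1)\qquad(k=3,4).
\end{equation}
On the other hand, take any set $V$ of $k$ alternatives and put $u_i=1$ on $V$. Dividing (\ref{eq:budget}) by $z$ gives
\begin{equation}\label{eq:rupper}
\sum_{i\in V}r_i+\Big(\frac{k}{d+k}\Big)^2\sum_{i\notin V}r_i\leq\frac{k(d+3)}{d+k}+o(1).
\end{equation}
If $i_0,\dots,i_3$ were distinct, then (\ref{eq:rlower}) and (\ref{eq:rupper}) with $k=4$ would contradict each other, because $d$ is bounded. Every step of the path uses an entry larger than one, so $i_{l+1}\neq i_l$ and $i_{l+2}\neq i_l$. Therefore $i_3=i_0$. Relabel $i_0,i_1,i_2$ as $1,2,3$, and put $C=\{1,2,3\}$.

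With $k=3$, (\ref{eq:rlower}) and (\ref{eq:rupper}) give $\sum_{i\notin C}r_i=o(1)$. By (\ref{eq:hF}), $h_j=o(1)$ for $j\notin C$. The only pairs of $F$ within $C$ are $(1,2),(2,3),(3,1)$. For each such pair $(i,j)$, (\ref{eq:hF}) thus becomes $h_i\leq(a_{ij}/z)^bh_j+o(1)$. Chaining these three inequalities yields $a_{12}a_{23}a_{31}\geq(1-o(1))z^3$, which is (\ref{eq:tau}).

\smallskip\noindent\emph{Case II.}
Here $z\sim\lambda$. Put $\alpha=d/\lambda\in(0,1)$. From $e^t=z+2-e^{-t}$ and (\ref{eq:setup}),
\begin{equation}\label{eq:rho}
\frac{\mu}{\lambda^b}\geq\frac{\Lambda}{\lambda^b}\geq\Big(\frac{e^t}{\lambda}\Big)^b=1-\frac{b(3-2\alpha)+o(1)}{d}.
\end{equation}
Let $a_{i\sigma(i)}$ be a largest entry of row $i$. It is at least $\lambda/n>1$. Write it as $\lambda(1-p_i/d)$, so that the other entries of the row add up to $\lambda p_i/d$. The eigenvalue equation for $\mathbf{h}$ gives
\begin{equation}\label{eq:two}
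\frac{\mu}{\lambda^b}\,h_i\leq\Big(1-\frac{p_i}{d}\Big)^{b-1},\qquad
\frac{\mu}{\lambda^b}\,h_i\leq\Big(1-\frac{p_i}{d}\Big)^{b}h_{\sigma(i)}+\Big(\frac{p_i}{d}\Big)^b .
\end{equation}
Suppose that $d(1-h_i)=O(1)$. By (\ref{eq:rho}), the first inequality shows that $p_i=O(1)$. Then $(p_i/d)^b=o(1/d)$, and the second inequality gives
\[
d(1-h_{\sigma(i)})\leq d(1-h_i)+b(3-2\alpha-p_i)+o(1).
\]
We apply this successively to $i_0,\dots,i_3$, where $i_{l+1}=\sigma(i_l)$. Since $h_{i_0}=1$ and $h_j\leq1$ for all $j$,
\begin{equation}\label{eq:pupper}
\sum_{l=0}^{k-1}(p_{i_l}+2\alpha)\leq3k+o(1)\qquad(k=3,4).
\end{equation}
On the other hand, take any set $V$ of four alternatives and $F=\{(i,\sigma(i))\mid i\in V\}$. Multiplying (\ref{eq:budget}) by $d/\lambda$ and rearranging, we get
\begin{equation}\label{eq:plower}
\sum_{i\in V}(p_iu_i^2+2\alpha u_i)\geq\frac{d}{d+4}\,W^2=W^2-o(1).
\end{equation}
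If $i_0,\dots,i_3$ were distinct, then (\ref{eq:pupper}) and (\ref{eq:plower}) with $u_i=1$ would give $16\leq12+o(1)$. As in Case I, it follows that $i_3=i_0$. Relabel $i_0,i_1,i_2$ as $1,2,3$, and put $C=\{1,2,3\}$. Since $p_1,p_2,p_3$ are bounded, each of $a_{12},a_{23},a_{31}$ is $(1-o(1))\lambda$. This proves (\ref{eq:tau}).

In this case we also need to control the other entries. For $j\notin C$, use (\ref{eq:plower}) with $V=C\cup\{j\}$, with $u_i=1$ on $C$, and with a fixed value $u_j=s\in(0,1]$. Subtracting (\ref{eq:pupper}) for $k=3$ gives
\[
p_js^2\geq6s+s^2-2\alpha s-o(1)\geq4s-o(1).
\]
As $s$ can be arbitrarily small, $p:=\min_{j\notin C}p_j$ tends to infinity. All the entries in the rows outside $C$ are at most $\lambda e^{-p/d}$, while $\Lambda/\lambda^b\geq e^{-O(1/d)}$ by (\ref{eq:rho}). Moreover, $a_{ij}\leq\lambda p_i/d$ for $i\in C$ and $j\notin C$. Hence
\begin{equation}\label{eq:outside}
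a_{jl}^{\,b-1}\leq\frac{\Lambda}{\lambda}\quad(j\notin C,\ 1\leq l\leq n),\qquad a_{ij}=o(z)\quad(i\in C,\ j\notin C).
\end{equation}

\medskip\noindent\textbf{Step 2: the deficit of the triad.}
This step is common to both cases. Put $u_i=1$ on $C$ and $u_i=3/(d+3)$ elsewhere, and let $y_{ij}=x_{ij}+\ln u_i-\ln u_j$. Write $t_1,t_2,t_3$ for $x_{12},x_{23},x_{31}$. Identity (\ref{eq:identity}) with $V=C$ reads
\begin{equation}\label{eq:G}
\psi(t_1)+\psi(t_2)+\psi(t_3)+G=3\psi(t),\qquad G:=\sum_{i<j,\ j\notin C}u_iu_j\psi(y_{ij})\geq0 .
\end{equation}
Define the \emph{deficit} $\Gamma=\psi(t)-\psi(\tau)$, and put $\delta=\max_l|t_l-\tau|$. Since $\sum_l(t_l-\tau)=0$ and $\sum_le^{-t_l}\geq3e^{-\tau}$, equation (\ref{eq:G}) implies
\[
3\Gamma\geq G+e^{\tau}\sum_{l=1}^3\big(e^{t_l-\tau}-1-(t_l-\tau)\big).
\]
All the terms on the right are nonnegative. Thus $\tau\leq t$, and by (\ref{eq:tau}) we have $e^\tau\sim z$ and $\Gamma=o(z)$. It follows that $\delta\to0$ and
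\begin{equation}\label{eq:deficit}
G\leq3\Gamma,\qquad\delta^2=O(\Gamma/z).
\end{equation}
If $\Gamma=0$, then $\tau=t$ and $G=\delta=0$. In that event $(e^{y_{ij}})=\Tri_n(t)$, so $\A$ is equivalent to $\Tri_n(t)$, which we excluded. Hence $\Gamma>0$. By Lemma \ref{lem:psi}(b),
\begin{equation}\label{eq:margin}
\psi(bt)-\psi(b\tau)\geq(1-o(1))\,z^{b-1}\Gamma .
\end{equation}

Finally, put $g_2=\tau-t_1$, $g_3=t_3-\tau$, and $g_i=0$ for all other $i$. Let $\tilde y_{ij}=y_{ij}+g_j-g_i$. Then $\tilde y_{12}=\tilde y_{23}=\tilde y_{31}=\tau$, and $|g_j-g_i|\leq\delta$ for all $i,j$. The matrix $\mathbf{B}=(e^{b\tilde y_{ij}})$ is a rescaling of $\A(b)$, so its Perron eigenvalue is $\mu$.

\medskip\noindent\textbf{Step 3: comparison.}
We show that $\mu<\Lambda$, which is the desired contradiction. We use the fact that the Perron eigenvalue of a positive matrix is at most the largest eigenvalue of its symmetric part, as one sees from the Rayleigh quotient of the Perron vector.

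\smallskip\noindent\emph{Case I.}
The weights $u_i$ are bounded away from zero, so (\ref{eq:deficit}) gives
\[
\sum_{i<j,\ j\notin C}\psi(y_{ij})=O(\Gamma)=o(z).
\]
In particular, $e^{|y_{ij}|}\leq\psi(y_{ij})+2=o(z)$ for these pairs. By Lemma \ref{lem:psi}(a),
\[
\sum_{i<j,\ j\notin C}\psi(by_{ij})=o(z^{b-1}\Gamma).
\]
The symmetric part of $\mathbf{B}$ is that of $\Tri_n(b\tau)$ plus a symmetric matrix $\mathbf{E}$, which vanishes on $C\times C$ and has entries $\psi(b\tilde y_{ij})/2$ elsewhere. Outside $C\times C$, the numbers $\tilde y_{ij}$ and $y_{ij}$ can differ only when exactly one of $i,j$ is in $C$. The zero-one matrix marking these positions has spectral norm $\sqrt{3(n-3)}=O(z^{b/2})$. Therefore, by Lemma \ref{lem:psi}(c) and (\ref{eq:deficit}),
\[
\|\mathbf{E}\|_2\leq4\sum_{i<j,\ j\notin C}\psi(by_{ij})+2b^2\delta^2\sqrt{3(n-3)}=o(z^{b-1}\Gamma).
\]
Let $\Lambda'=\lm(\Tri_n(b\tau))$. The left and right Perron vectors of $\Tri_n(b\tau)$ coincide, so $\Lambda'$ is also the largest eigenvalue of its symmetric part. Thus
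\[
\mu\leq\Lambda'+o(z^{b-1}\Gamma).
\]
Now $\Lambda\geq\Lambda'\geq e^{b\tau}\geq(1+\varepsilon/2)n$. For $\nu\geq(1+\varepsilon/2)n$, the derivative of $\nu-3-3\kappa(\nu)$ is at most $1+12/\varepsilon^2$. By (\ref{eq:triad}) and (\ref{eq:margin}),
\[
\Lambda-\Lambda'\geq\frac{1-o(1)}{1+12/\varepsilon^2}\,z^{b-1}\Gamma ,
\]
and we conclude that $\mu<\Lambda$.

\smallskip\noindent\emph{Case II.}
Call \emph{excursion} from $i\in C$ to $i'\in C$ any sequence $\gamma=(i,j_1,\dots,j_m,i')$ with $m=m(\gamma)\geq1$ and $j_1,\dots,j_m\notin C$. Repetitions are allowed. Let $x(\gamma)=x_{ij_1}+x_{j_1j_2}+\dots+x_{j_mi'}$, and define $\tilde y(\gamma)$ in the same way. Reversing an excursion changes the sign of both. Since $u_i=1$ on $C$, we have $\tilde y(\gamma)=x(\gamma)+g_{i'}-g_i$. Counting excursions gives
\[
\sum_{\gamma:\,i\to i'}\nu^{-m(\gamma)}=\sum_{m\geq1}\Big(\frac{n-3}{\nu}\Big)^m=\kappa(\nu)\qquad(\nu\geq n).
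\]

A proper principal submatrix of a positive matrix has a strictly smaller spectral radius. We can therefore eliminate the components outside $C$ from a Perron eigenvalue equation by means of a convergent Neumann series. For $\A$, whose Perron vector is constant, the result is
\[
\lambda=\sum_{i'\in C}\Big(a_{ii'}+\sum_{\gamma:\,i\to i'}e^{x(\gamma)}\lambda^{-m(\gamma)}\Big)\qquad(i\in C).
\]
Adding these three equations and pairing each excursion with its reverse, we get
\[
3\lambda=9+\sum_{l=1}^3\psi(t_l)+9\kappa(\lambda)+\frac12\sum_\gamma\psi(x(\gamma))\lambda^{-m(\gamma)} .
\]
By (\ref{eq:triad}) and (\ref{eq:G}), this means that
\begin{equation}\label{eq:excursions}
\sum_\gamma\psi(x(\gamma))\lambda^{-m(\gamma)}=2G\leq6\Gamma .
\end{equation}

The same elimination for $\mathbf{B}$ shows that $\mu$ is the Perron eigenvalue of the $3\times3$ matrix with entries
\[
e^{b\tilde y_{ii'}}+\sum_{\gamma:\,i\to i'}e^{b\tilde y(\gamma)}\mu^{-m(\gamma)}\qquad(i,i'\in C).
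\]
Its symmetric part is obtained by replacing each exponential by the corresponding hyperbolic cosine. We bound the largest eigenvalue of the symmetric part by its largest row sum, and we use $\mu\geq\Lambda$. This yields
\begin{equation}\label{eq:mu}
\mu\leq3+\psi(b\tau)+3\kappa(\Lambda)+\frac12\sum_\gamma\psi(b\tilde y(\gamma))\Lambda^{-m(\gamma)} .
\end{equation}

An excursion consists of one step leaving $C$ and of $m(\gamma)$ steps starting outside $C$. Applying (\ref{eq:outside}) to $\gamma$ and to its reverse, we obtain, uniformly in $\gamma$,
\[
e^{(b-1)|x(\gamma)|}\leq o(z^{b-1})\,(\Lambda/\lambda)^{m(\gamma)} .
\]
By Lemma \ref{lem:psi}(c) and (a),
\[
\psi(b\tilde y(\gamma))\Lambda^{-m(\gamma)}\leq o(z^{b-1})\,\psi(x(\gamma))\lambda^{-m(\gamma)}+4b^2\delta^2\Lambda^{-m(\gamma)} .
\]
We sum over $\gamma$ and use (\ref{eq:excursions}), (\ref{eq:deficit}) and $\sum_\gamma\Lambda^{-m(\gamma)}=9\kappa(\Lambda)\leq9/\varepsilon$. It follows that the series in (\ref{eq:mu}) is $o(z^{b-1}\Gamma)$. Since $\Lambda=3+\psi(bt)+3\kappa(\Lambda)$, inequalities (\ref{eq:mu}) and (\ref{eq:margin}) give
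\[
\mu\leq\Lambda-(1-o(1))\,z^{b-1}\Gamma<\Lambda .
\]
Both cases lead to a contradiction, and the theorem is proved.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
Put $d=(n-1)c$ and let $d\to0$. Both (\ref{eq:triad}) and (\ref{eq:single}) have the form $\psi(t)=\xi d\,(1+\eta d+O(d^2))$, where
\[
(\xi,\eta)=\Big(\frac n3,\ \frac1n-\frac13\Big)\ \text{ for }\Tri_n,\qquad(\xi,\eta)=\Big(\frac{n^2}{n-2},\ \frac2n\Big)\ \text{ for }\mathbf{S}_n .
\]
From $\psi(t)=t^2+t^4/12+O(t^6)$ we obtain
\[
\psi(bt)=b^2\psi(t)\Big(1+\frac{b^2-1}{12}\,\psi(t)+O(\psi(t)^2)\Big).
\]
Hence, in each of the two families, the value of $\lm-n$ after intensification is
\[
b^2d+b^2(b^2-1)\Big(\frac{\xi}{12}-\eta\Big)d^2+O(d^3).
\]
The value of $\xi/12-\eta$ for $\mathbf{S}_n$ exceeds its value for $\Tri_n$ by
\[
\frac{(n-3)(n^2-2n-12)}{18\,n(n-2)},
\]
which is positive for $n\geq5$.
\end{proof}

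\end{document}
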